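\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\emperr}{\widehat{\err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\kl}{\mathsf{KL}}
\newcommand{\eps}{\varepsilon}

\title{Learning with the Square Root of Occam's Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

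\begin{abstract}
A learner that picks its output from a finite class $\cH$ reveals at most $\log|\cH|$ bits about its input sample. We show that this bound can be beaten by a polynomial margin for every class whose VC dimension $d$ is much smaller than $\log|\cH|$.

For constant accuracy and confidence, we construct a proper agnostic learner that reveals $O\big(d\log m\cdot(1+\log|\cH|/m)\big)$ bits about a sample of size $m$, under every distribution. We deduce that every class has a consistent learner that reveals $O\big(\sqrt{d\log|\cH|}\,\log^{3/2}m\big)$ bits. Up to logarithmic factors in $m$, this lowers the bound for a domain of size $N$ from $d\log N$ to $d\sqrt{\log N}$. It also follows that roughly $\sqrt{d\log|\cH|}$ examples suffice for a learner whose generalization is certified by mutual information alone. Whether the square root is optimal remains open.
\end{abstract}

\section{Introduction}

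How much must a learning algorithm $\cA$ remember about its sample $S$? \citet{BMNSY} proposed to measure this by the mutual information
\[
I(S;\cA(S)),
\]
and proved that $\cA$ generalizes once this quantity is small compared with the sample size $m$. They also studied the converse: do learnable classes have learners that use little information?

When the marginal distribution is known, they showed that $O(d\log m)$ bits suffice for every class of VC dimension $d$. When it is unknown, they obtained good bounds for particular classes, such as $\log\log N+O(1)$ bits for thresholds on $N$ points. They also showed that their generic learner can reveal $\Omega(\log|\cH|)$ bits on a very simple class.

For an arbitrary finite class of small VC dimension, and fewer than $\log|\cH|$ examples, we know of no earlier upper bound of smaller order than the two trivial ones. These are the $\log|\cH|$ bits of Occam's razor and the $m$ bits needed to memorize the labels. This paper gives such a bound.

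\subsection{Results}

Throughout, $\cH$ is an arbitrary class of VC dimension $d\ge1$ over a domain of size $N$. Definitions appear in Section~\ref{sec:prel}.

\paragraph{Information decays with the sample size.}
Theorem~\ref{thm:main} gives a proper learner whose excess error is $\alpha$ plus the usual statistical error. For constant confidence it satisfies
\[
I(S;\cA(S))=O\left(d\log m\cdot\Big(1+\frac{\log|\cH|}{\alpha m}\Big)\right).
\]
This holds for every distribution, realizable or not, and the learner is told nothing about the distribution. Thus the cardinality of the class enters only after division by the sample size.

\paragraph{A quadratic saving in the number of examples.}
Generalization bounds based on mutual information become meaningful when $I(S;\cA(S))$ is a small fraction of $m$. With Occam's razor this takes about $\log|\cH|$ examples. Corollary~\ref{cor:sample} shows that about $\sqrt{d\log|\cH|}$ examples are enough.

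\paragraph{Consistent learners.}
Theorem~\ref{thm:consistent} gives, for every sample size, a learner that fits every realizable sample exactly and reveals
\[
O\left(\sqrt{d\log|\cH|}\;\log^{3/2}m\right)=O\left(d\sqrt{\log N}\;\log^{3/2}m\right)
\]
bits. This learner is improper. The bound improves on Occam's razor whenever $\log|\cH|$ is much larger than $d\log^3m$.

\paragraph{What is not proved.}
The example of thresholds suggests a stronger statement: that $\mathrm{poly}(d,\log m,\log\log|\cH|)$ bits always suffice. We fall short of this, and we have no matching lower bound. Our results narrow the gap but do not close it. They also give no new bound for differential privacy, and the learners are not claimed to be efficient.

\subsection{Related Work}

\paragraph{Lower bounds on information.}
\citet{BMNSY} proved that proper consistent learners for thresholds reveal $\Omega(\log\log N/m^2)$ bits. \citet{NSY} extended this to an $\Omega(d\log\log(N/d))$ bound for a class of VC dimension $d$, again for proper consistent learners. \citet{LM} showed that, at a fixed sample size, the information needed for thresholds is unbounded in $N$ even for improper learners. Some dependence on the size of the class is therefore necessary.

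\paragraph{Upper bounds on information.}
Classes of finite Littlestone dimension can be learned with bounded information \citep{PNG}; see also \citet{MSS}. The Littlestone dimension can be of order $\log|\cH|$ already when $d=1$, so bounds that are at least linear in it do not imply ours. \citet{NY} used a minimax argument to obtain low information for most concepts in a class. Our bounds hold for all concepts and all distributions.

\paragraph{Conditional mutual information.}
\citet{SZ} removed the dependence on $|\cH|$ by conditioning on a supersample, and \citet{HW} obtained the optimal $O(d)$ bound for the evaluated version of that measure. Under these measures, a learner that outputs an entire training example pays only one bit. Under the measure studied here it can pay $\log N$ bits.

\paragraph{Differential privacy.}
The exponential mechanism learns any finite class privately from $O(\log|\cH|)$ examples \citep{KLNRS}. At constant accuracy, its privacy guarantee yields an information bound of order $\log^2|\cH|/m$. Theorem~\ref{thm:main} replaces one factor of $\log|\cH|$ by $d\log m$. The private sample complexity is now known to be at most nearly linear in the Littlestone dimension \citep{MY}, and it can be $\Omega(\log\log\log|\cH|)$ at VC dimension two \citep{ST}.

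\paragraph{Techniques.}
We start from a rate--distortion problem, a tool also used for generalization bounds by \citet{SGRS}. Lemma~\ref{lem:clocks} is a finite form of the Poisson matching lemma of \citet{LA}, and is related to the de-correlation lemma of \citet{HJMR}. Short lists that contain a hypothesis determined by the distribution appear in \citet{GKM}. Moving probability within the cells that a few sample points cut out of the class is also a step in the compression scheme of \citet{CGJ}. The patch in Section~\ref{sec:consistent} is an idealized Bloom filter.

The main new step is Lemma~\ref{lem:average}. It shows that a rate--distortion optimal hypothesis in a VC class is nearly determined by a small sample.

\section{Preliminaries}\label{sec:prel}

\subsection{Learning}

Let $\cX$ be a set of size $N$, let $\cZ=\cX\times\{0,1\}$, and let $\cH\subseteq\{0,1\}^{\cX}$ have VC dimension $d\ge1$. Logarithms are to base $2$. Note that $d\le\log|\cH|$. The constants in $O(\cdot)$ are universal.

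For a distribution $\cD$ on $\cZ$ and a function $h:\cX\to\{0,1\}$, write
\[
\err(h;\cD)=\Pr_{(x,y)\sim\cD}[h(x)\ne y],\qquad
\opt(\cD)=\min_{g\in\cH}\err(g;\cD),\qquad
\exc(h;\cD)=\err(h;\cD)-\opt(\cD).
\]
We call $\cD$ \emph{realizable} if $\opt(\cD)=0$. For $S\in\cZ^m$, the fraction of the examples in $S$ that $h$ misclassifies is denoted by $\emperr(h;S)$.

A \emph{learner} with sample size $m$ is a randomized map from $\cZ^m$ to $\{0,1\}^\cX$. It is \emph{proper} if its output always lies in $\cH$. It is \emph{consistent} if its output has empirical error zero whenever some member of $\cH$ does.

We use two classical facts. The first is the Sauer--Shelah lemma: $\cH$ induces at most $(k+1)^d$ labelings on any $k$ points. In particular, $\log|\cH|\le d\log(N+1)$. The second is uniform convergence; see \citet[Theorem 6.8]{SB} and \citet[Section 5.1]{BBL}.

\begin{fact}\label{fact:uc}
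There is a universal constant $c$ such that the following holds for all $\cD$, $m\ge2$ and $0<\delta\le1/2$. Put $\kappa=(d\log m+\log(1/\delta))/m$. With probability at least $1-\delta$ over $S\sim\cD^m$, every $g\in\cH$ satisfies
\[
|\err(g;\cD)-\emperr(g;S)|\le c\sqrt{\frac{d+\log(1/\delta)}{m}},
\]
\[
\err(g;\cD)\le2\,\emperr(g;S)+c\kappa,\qquad
\emperr(g;S)\le2\,\err(g;\cD)+c\kappa .
\]
\end{fact}

\subsection{Information Theoretic Measures}

We write $H$ for entropy, $I$ for mutual information and $\kl$ for Kullback--Leibler divergence. We use the chain rule and the data processing inequality freely \citep{CT}.

We also need two consequences of the non-negativity of $\kl$. If $Q$ is a non-negative function with $\sum_yQ(y)\le1$, then
\begin{equation}\label{eq:code}
H(Y)\le\E\log\frac1{Q(Y)} .
\end{equation}
If $Q_z$ is a distribution for every value $z$ of $Z$, then
\begin{equation}\label{eq:var}
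I(X;Y\mid Z)\le\E\,\kl\big(P_{Y\mid X,Z}\,\|\,Q_Z\big),
\end{equation}
with equality when $Q_Z=P_{Y\mid Z}$.

\section{Information Decays with the Sample Size}

The main result is the following.

\begin{theorem}\label{thm:main}
Let $\alpha>0$, $0<\delta\le1/2$ and $m\ge20\log(1/\delta)$. There is a proper learner $\cA$ with sample size $m$ such that the following hold for every distribution $\cD$ on $\cZ$, where $S\sim\cD^m$.
\begin{enumerate}
\item The information satisfies
\[
I(S;\cA(S))=O\left(d\log m\cdot\Big(1+\frac{\log|\cH|\cdot\log(1/\delta)}{\alpha m}\Big)\right).
\]
\item The empirical error satisfies $\E\,\emperr(\cA(S);S)\le\opt(\cD)+\alpha+\delta$.
\item With probability at least $1-2\delta$,
\[
\exc(\cA(S);\cD)\le\alpha+O\left(\sqrt{\frac{d+\log(1/\delta)}m}\right).
\]
If $\cD$ is realizable, then with the same probability
\[
\err(\cA(S);\cD)\le4\alpha+O\left(\frac{d\log m+\log(1/\delta)}m\right).
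\]
\end{enumerate}
\end{theorem}

The generalization theorem of \citet{BMNSY} states that the true and empirical errors differ by more than $\eps$ with probability at most $(I(S;\cA(S))+1)/(2m\eps^2-1)$. The next corollary says how many examples make this bound small.

\begin{corollary}\label{cor:sample}
For all $\eps,\beta,\eta\in(0,1)$ there is a constant $C$, independent of $\cH$, such that the following holds with
\[
m=\Big\lceil C\sqrt{d\log|\cH|}\cdot\log(2\log|\cH|)\Big\rceil .
\]
Some proper learner with sample size $m$ has, for every distribution, excess error at most $\eps$ with probability at least $1-\beta$, and satisfies $I(S;\cA(S))\le\eta m$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\alpha=\eps/2$ and $\delta=\beta/2$. Since $m\ge Cd$, the claim about the error holds for large $C$.

Put $\Lambda=\log|\cH|$ and assume $C\ge2$. From $1\le d\le\Lambda$ we get $\log m=O(\log C\cdot\log(2\Lambda))$. Hence
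\[
\frac{d\log m}{m}=O\Big(\frac{\log C}{C}\Big),\qquad
\frac{d\Lambda\log m}{m^2}=O\Big(\frac{\log C}{C^2}\Big).
\]
By item 1, the ratio $I(S;\cA(S))/m$ is at most $\eta$ for large $C$.
\end{proof}

\subsubsection*{Proof Sketch}

Think of $\cD$ as drawn from a known prior. Among all accurate ways of choosing a hypothesis $h$ from $\cD$, take the one that uses the least information about $\cD$. At this optimum, accuracy and information trade at a rate of about $\log|\cH|/\alpha$ bits per unit of error.

Now draw a sample $T$ of size $k$. Keep only $T$ and the labels that $h$ gives it, and redraw $h$ from its conditional distribution. This discards nearly all the information in $h$ that $T$ does not explain. Yet the new hypothesis agrees with $h$ on $T$, so its error is larger by only about $d/k$. By optimality, the discarded information was at most about $d\log|\cH|/(\alpha k)$.

So $T$ leaves little uncertainty about $h$, and we can compute from $T$ a short list that usually contains $h$. Other members of this list may reveal much about $T$. The learner avoids them by choosing from the intersection of two independent lists.

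\section{Proof that Information Decays}

For an integer $k\ge1$ and $\alpha>0$, set
\begin{equation}\label{eq:b}
b=d\log(2k+1)\cdot\Big(1+\frac{16\log|\cH|}{\alpha k}\Big),\qquad K=\big\lfloor2^{4(b+1)}\big\rfloor .
\end{equation}

\subsection{The Framework}

The proof rests on three lemmas. The first concerns a random distribution.

\begin{lemma}\label{lem:average}
Let $\cD$ be drawn from a finitely supported prior over distributions on $\cZ$. There is a random $h\in\cH$, jointly distributed with $\cD$, with the following property. If $T\sim\cD^k$ is drawn independently of $h$ given $\cD$, then
\[
\E\,\exc(h;\cD)\le\frac\alpha4\qquad\text{and}\qquad I(h;\cD\mid T)\le b .
\]
\end{lemma}

The second lemma removes the prior and turns information into lists.

\begin{definition}[List map]
A \emph{list map} is a function $\ell$ that assigns to each $T\in\cZ^k$ a set $\ell(T)\subseteq\cH$ of size at most $K$. Its \emph{value} on a distribution $\cD$ is
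\[
v(\ell,\cD)=\max_{g\in\cH:\ \exc(g;\cD)\le\alpha}\ \Pr_{T\sim\cD^k}[g\in\ell(T)] .
\]
\end{definition}

The order of the operations matters here: the hypothesis $g$ is fixed before $T$ is drawn.

\begin{lemma}\label{lem:lists}
There is a distribution $\mu$ over list maps such that $\E_{\ell\sim\mu}\,v(\ell,\cD)\ge1/2$ for every distribution $\cD$ on $\cZ$.
\end{lemma}

The third lemma says that any choice from two independent short lists has low entropy.

\begin{lemma}\label{lem:two}
Let $U,U'$ be independent and identically distributed random subsets of $\cH$, each of size at most $M$, where $M\ge1$. Fix $h_0\in\cH$. Every random variable $A$ that always lies in $(U\cap U')\cup\{h_0\}$ satisfies
\[
H(A)\le2\log M+3 .
\]
\end{lemma}

We first derive the theorem from the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r=\lceil3\log(3/\delta)\rceil$ and $k=\lfloor m/(2r)\rfloor$. The assumption on $m$ gives $m\ge2r$, so $k\ge1$ and $k\ge m/(4r)$. Let $\mu$ be given by Lemma~\ref{lem:lists} for this $k$ and $\alpha$. Fix $h_0\in\cH$. The learner acts as follows.
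\begin{enumerate}
\item Draw $R=(\ell_1,\dots,\ell_r)$ from $\mu^r$.
\item Take $2r$ disjoint blocks $T_1,\dots,T_r,T'_1,\dots,T'_r$ of $S$, each of size $k$, and put
\[
U=\bigcup_{i,j\le r}\ell_i(T_j),\qquad U'=\bigcup_{i,j\le r}\ell_i(T'_j).
\]
\item Output a member of $U\cap U'$ with the smallest empirical error on $S$. If $U\cap U'$ is empty, output $h_0$.
\end{enumerate}
Fix a distribution $\cD$.

\emph{Information.} Given $R$, the sets $U$ and $U'$ are independent and identically distributed, and have size at most $r^2K$. Since $R$ is independent of $S$, Lemma~\ref{lem:two} gives
\[
I(S;\cA(S))\le I(S;\cA(S)\mid R)\le H(\cA(S)\mid R)\le2\log(r^2K)+3\le8b+4\log r+11 .
\]
Substituting $m/(4r)\le k\le m/2$ into \eqref{eq:b}, and using $r\le m$ and $r=O(\log(1/\delta))$, proves item 1.

\emph{Accuracy.} Call a list map $\ell$ \emph{useful} if $v(\ell,\cD)\ge1/4$. The value lies in $[0,1]$ and has mean at least $1/2$ under $\mu$. So each $\ell_i$ is useful with probability at least $1/3$.

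If some $\ell_i$ is useful, take the first such $i$, and let $h^*$ attain the maximum in $v(\ell_i,\cD)$. Otherwise let $h^*$ be a best hypothesis in $\cH$. In both cases $\exc(h^*;\cD)\le\alpha$. Moreover, $h^*$ depends only on $\cD$ and $R$, so it is independent of $S$.

No $\ell_i$ is useful with probability at most $(2/3)^r$. If some $\ell_i$ is useful, then each of $U$ and $U'$ misses $h^*$ with conditional probability at most $(3/4)^r$. As $(3/4)^3<1/2$,
\[
\Pr[h^*\notin U\cap U']\le3\,(3/4)^r\le\delta .
\]
Outside this event we have $\emperr(\cA(S);S)\le\emperr(h^*;S)$. Hence
\[
\E\,\emperr(\cA(S);S)\le\E\,\err(h^*;\cD)+\delta\le\opt(\cD)+\alpha+\delta,
\]
which is item 2.

With probability at least $1-2\delta$, both $h^*\in U\cap U'$ and the conclusion of Fact~\ref{fact:uc} hold. Applying that fact to $\cA(S)$ and to $h^*$ gives the first bound in item 3. In the realizable case it gives
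\[
\err(\cA(S);\cD)\le2\,\emperr(h^*;S)+c\kappa\le4\alpha+3c\kappa . \qedhere
\]
\end{proof}

\subsection{Standard Lemmas}

Two known tools are needed. We prove both in the form that we use.

For a distribution $\cD$ and a sample $T$, let $\gamma_\cD(T)$ be the largest value of $\Pr_{(x,y)\sim\cD}[f(x)\ne g(x)]$ over pairs $f,g\in\cH$ that agree on all the points of $T$.

\begin{lemma}[Agreement]\label{lem:net}
For every $\cD$ and $k\ge1$,
\[
\E_{T\sim\cD^k}\,\gamma_\cD(T)\le\frac{4d\log(2k+1)}k .
\]
\end{lemma}

\begin{proof}
Draw a second sample $T'\sim\cD^k$. Let $V$ be the largest number of positions of $T'$ at which two members of $\cH$ disagree, among pairs that agree on $T$. Considering the pair that attains $\gamma_\cD(T)$ shows that $k\gamma_\cD(T)\le\E[V\mid T]$.

The law of $(T,T')$ is unchanged if, independently for each $i$, we swap the $i$-th examples of $T$ and $T'$ with probability $1/2$. Fix the $2k$ examples and consider only the swaps. By the Sauer--Shelah lemma, pairs from $\cH$ define at most $G=(2k+1)^{2d}$ disagreement sets among the $2k$ positions. A set of size at least $j$ lands entirely in $T'$ with probability at most $2^{-j}$. Hence $\Pr[V\ge j]\le G2^{-j}$, and
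\[
\E V\le\sum_{j\ge1}\min\{1,G2^{-j}\}\le\log G+2\le4d\log(2k+1). \qedhere
\]
\end{proof}

Let $(E_g)_{g\in\cH}$ be independent exponential random variables of mean $1$. For a distribution $p$ on $\cH$, the \emph{$p$-order} sorts $\cH$ by increasing $E_g/p(g)$. Hypotheses with $p(g)=0$ come last, and ties are broken by a fixed rule.

\begin{lemma}[Matching]\label{lem:clocks}
Let $p,q$ be distributions on $\cH$ such that $q(g)>0$ whenever $p(g)>0$. Let $g^*$ be the first element of the $p$-order, and let $J\ge1$ be its position in the $q$-order. Then $g^*$ has distribution $p$, and
\[
\E\log J\le\kl(p\|q)+1 .
\]
\end{lemma}

\begin{proof}
The variable $E_g/p(g)$ is exponential with rate $p(g)$. Therefore $g^*\sim p$, and the minimum $\tau=E_{g^*}/p(g^*)$ is exponential with mean $1$ and independent of $g^*$.

Condition on $g^*=g$ and $\tau=t$. For $f\ne g$, the variable $E_f-tp(f)$ is exponential with mean $1$, by memorylessness. In particular, $\Pr[E_f\le u]\le u$ for every $u\ge0$. The hypothesis $f$ can precede $g$ in the $q$-order only if $E_f\le tp(g)q(f)/q(g)$. Summing over $f$ and averaging over $t$ gives
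\[
\E[J\mid g^*=g]\le1+\frac{p(g)}{q(g)} .
\]
Now apply Jensen's inequality twice, with sums taken over the support of $p$:
\[
\E\log J\le\sum_gp(g)\log\Big(1+\frac{p(g)}{q(g)}\Big)
=\kl(p\|q)+\sum_gp(g)\log\Big(1+\frac{q(g)}{p(g)}\Big)\le\kl(p\|q)+1 . \qedhere
\]
\end{proof}

\subsection{Proofs of the Main Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Put $\lambda=4\log|\cH|/\alpha$. For a random $g\in\cH$ that is jointly distributed with $\cD$, define
\[
\Phi(g)=I(g;\cD)+\lambda\,\E\,\exc(g;\cD).
\]
This is a continuous function of the conditional law of $g$ given $\cD$, which ranges over a compact set. Let $h$ be a minimizer.

If $g$ is a best hypothesis for $\cD$, then $\Phi(g)\le\log|\cH|$. Hence $\Phi(h)\le\log|\cH|$, and so $\E\,\exc(h;\cD)\le\alpha/4$.

Let $Y\in\{0,1\}^k$ be the labels that $h$ assigns to the points of $T$, and put $W=(T,Y)$. Draw $h'$ from the conditional law of $h$ given $W$, independently of $(\cD,h)$ given $W$. We compare $h'$ with $h$.

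\emph{The error hardly grows.} With probability one, $h'$ also assigns the labels $Y$ to the points of $T$. Therefore
\[
\exc(h';\cD)\le\exc(h;\cD)+\gamma_\cD(T).
\]
Combining $\Phi(h)\le\Phi(h')$ with Lemma~\ref{lem:net} gives
\begin{equation}\label{eq:optimal}
I(h;\cD)\le I(h';\cD)+\lambda\cdot\frac{4d\log(2k+1)}k .
\end{equation}

\emph{The information drops.} The variables $\cD-W-h'$ form a Markov chain, and $(h',W)$ has the same law as $(h,W)$. Hence
\begin{equation}\label{eq:drop}
I(h';\cD)\le I(h';W)=I(h;W)=I(h;T)+I(h;Y\mid T)\le I(h;T)+d\log(k+1).
\end{equation}
The last step holds because, given $T$, the vector $Y$ takes at most $(k+1)^d$ values.

Finally, $h$ and $T$ are independent given $\cD$, so
\[
I(h;\cD)=I(h;\cD,T)=I(h;T)+I(h;\cD\mid T).
\]
Together with \eqref{eq:optimal} and \eqref{eq:drop}, this yields
\[
I(h;\cD\mid T)\le d\log(k+1)+\frac{16\,d\log(2k+1)\log|\cH|}{\alpha k}\le b . \qedhere
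\]
\end{proof}

The hypothesis $h'$ is used only in the analysis. A learner could not compute it, because it does not see $Y$.

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
First fix a finitely supported prior for $\cD$, and let $h$ and $T$ be as in Lemma~\ref{lem:average}. Let $p_\cD$ be the law of $h$ given $\cD$, and let $q_T$ be its law given $T$. For samples of probability zero, choose $q_T$ arbitrarily. The law of $h$ given $(\cD,T)$ is $p_\cD$, so
\[
\E\,\kl(p_\cD\|q_T)=I(h;\cD\mid T)\le b .
\]
In particular, the support of $q_T$ almost surely contains that of $p_\cD$.

Draw the variables $(E_g)$ independently of $(\cD,T)$. Let $g_\cD$ be the first element of the $p_\cD$-order. Let $\ell(T)$ consist of the first $K$ elements of the $q_T$-order, or of all of $\cH$ if $|\cH|<K$.

By Lemma~\ref{lem:clocks}, the position $J$ of $g_\cD$ in the $q_T$-order satisfies $\E\log J\le b+1$. As $\log J\ge0$, Markov's inequality gives
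\[
\Pr[g_\cD\notin\ell(T)]=\Pr[\log J>4(b+1)]\le\tfrac14 .
\]
The pair $(g_\cD,\cD)$ has the same law as $(h,\cD)$, so Markov's inequality also gives
\[
\Pr[\exc(g_\cD;\cD)>\alpha]\le\tfrac14 .
\]
Hence we can fix values of $(E_g)$ for which
\[
\Pr_{\cD,T}\big[\,g_\cD\in\ell(T)\ \text{ and }\ \exc(g_\cD;\cD)\le\alpha\,\big]\ge\tfrac12 .
\]
For these values, $\ell$ is a list map and $g_\cD$ is a function of $\cD$ alone. Therefore $\E_\cD\,v(\ell,\cD)\ge1/2$.

We have shown that every finitely supported prior admits a list map of average value at least $1/2$. There are only finitely many list maps. For a distribution $\cD$, let $F_\cD$ be the set of distributions $\mu$ over list maps with $\E_{\ell\sim\mu}v(\ell,\cD)\ge1/2$. This is a closed subset of a compact simplex. By von Neumann's minimax theorem, any finitely many of the sets $F_\cD$ have a common point. By compactness, all of them do.
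\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $p(g)=\Pr[g\in U]$, so that $\sum_gp(g)\le M$. For $g\ne h_0$, independence gives $\Pr[A=g]\le p(g)^2$.

Put $V=\log(1/p(A))$ if $A\ne h_0$, and $V=0$ otherwise. For every $t\ge0$,
\[
\Pr[V>t]\le\sum_{g:\ p(g)<2^{-t}}p(g)^2\le M2^{-t}.
\]
Integrating $\min\{1,M2^{-t}\}$ over $t\ge0$ gives $\E V\le\log M+1/\ln2$.

Now apply \eqref{eq:code} with $Q(h_0)=1/2$ and $Q(g)=p(g)/(2M)$ for $g\ne h_0$:
\[
H(A)\le1+\log M+\E V\le2\log M+3 . \qedhere
\]
\end{proof}

\section{Consistent Learners}\label{sec:consistent}

The learner of Theorem~\ref{thm:main} saves information by tolerating some training mistakes. We now correct these mistakes individually, and balance the two costs.

\begin{theorem}\label{thm:consistent}
For every $m\ge2$ there is a consistent learner $\cB$ with sample size $m$ such that, for every realizable distribution $\cD$ and $S\sim\cD^m$,
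\[
I(S;\cB(S))=O\left(\sqrt{d\log|\cH|}\;\log^{3/2}m\right)
\qquad\text{and}\qquad
\E\,\err(\cB(S);\cD)=O\left(\frac{\sqrt{d\log|\cH|}\;\log m}{m}\right).
\]
\end{theorem}

Listing the misclassified points would cost up to $\log N$ bits for each. The next lemma instead hides them among random corrections, at a cost that does not depend on the domain.

\begin{lemma}[Patching]\label{lem:patch}
For every learner $\cA$ with sample size $m$ there is a consistent learner $\cB$ with sample size $m$ such that, for every realizable $\cD$,
\begin{align*}
I(S;\cB(S))&\le I(S;\cA(S))+m\log(2m)\cdot\E\,\emperr(\cA(S);S)+1,\\
\E\,\err(\cB(S);\cD)&\le\E\,\err(\cA(S);\cD)+\frac1{2m}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
If $m<144$, apply Lemma~\ref{lem:patch} to a learner with constant output. Both claims then hold with a large enough universal constant.

Otherwise $m\ge20\log m$. Put $t=\sqrt{d\log|\cH|\log m}$, and let $\cA$ be the learner of Theorem~\ref{thm:main} with $\alpha=t/m$ and $\delta=1/m$. By item 1 and $d\le\log|\cH|$,
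\[
I(S;\cA(S))=O\Big(d\log m+\frac{d\log|\cH|\log^2m}{t}\Big)=O\left(\sqrt{d\log|\cH|}\;\log^{3/2}m\right).
\]
By item 2, $m\cdot\E\,\emperr(\cA(S);S)\le t+1$. So patching adds at most $(t+1)\log(2m)+1$ bits, which is of the same order.

By item 3, $\E\,\err(\cA(S);\cD)=O((t+d\log m)/m)$. Patching adds at most $1/(2m)$ to this.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:patch}]
Put $\rho=1/(2m)$. Given $S$, the learner $\cB$ computes $h=\cA(S)$ and outputs the following function $f$. On each point that occurs in $S$, the value of $f$ is the label of its first occurrence. On every other point, independently, $f$ differs from $h$ with probability $\rho$. This learner is consistent.

Suppose $\cD$ is realizable. Then each point in its support has a single label, and $f$ is correct on the sample points. Elsewhere, $f$ differs from $h$ with probability $\rho$. This proves the second inequality.

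For the first inequality, let $Q_h$ be the law of the function obtained by flipping every value of $h$ independently with probability $\rho$. Both $Q_h$ and the law of $f$ given $(S,h)$ are product measures on $\{0,1\}^\cX$, and their factors differ only at the sample points.

A sample point that $h$ misclassifies contributes $\log(1/\rho)$ to the divergence between these measures. Every other sample point contributes $\log\frac1{1-\rho}$. Since $(1-\rho)^m\ge1/2$,
\[
\kl\big(P_{f\mid S,h}\,\|\,Q_h\big)\le m\,\emperr(h;S)\log(2m)+1 .
\]
By the chain rule and \eqref{eq:var},
\[
I(S;f)\le I(S;h)+I(S;f\mid h)\le I(S;h)+m\log(2m)\cdot\E\,\emperr(h;S)+1 . \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bassily et al.(2018)]{BMNSY}
R. Bassily, S. Moran, I. Nachum, J. Shafer, and A. Yehudayoff.
Learners that use little information. In \emph{ALT}, 2018. arXiv:1710.05233.

\bibitem[Boucheron et al.(2005)]{BBL}
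S. Boucheron, O. Bousquet, and G. Lugosi.
Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Cai et al.(2026)]{CGJ}
Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, and M. K. Warmuth.
Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

\bibitem[Cover and Thomas(2006)]{CT}
T. Cover and J. Thomas.
\emph{Elements of Information Theory}. Wiley, 2006.

\bibitem[Ghazi et al.(2021)]{GKM}
B. Ghazi, R. Kumar, and P. Manurangsi.
User-level differentially private learning via correlated sampling. In \emph{NeurIPS}, 2021.

\bibitem[Hanneke and Wang(2026)]{HW}
S. Hanneke and J. Wang.
The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

\bibitem[Harsha et al.(2010)]{HJMR}
P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan.
The communication complexity of correlation. \emph{IEEE Transactions on Information Theory}, 56(1):438--449, 2010.

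\bibitem[Kasiviswanathan et al.(2008)]{KLNRS}
S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith.
What can we learn privately? In \emph{FOCS}, 2008.

\bibitem[Li and Anantharam(2021)]{LA}
C. T. Li and V. Anantharam.
A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Transactions on Information Theory}, 67(5), 2021.

\bibitem[Livni and Moran(2020)]{LM}
R. Livni and S. Moran.
A limitation of the PAC-Bayes framework. In \emph{NeurIPS}, 2020.

\bibitem[Moran et al.(2023)]{MSS}
S. Moran, H. Schefler, and J. Shafer.
The Bayesian stability zoo. In \emph{NeurIPS}, 2023.

\bibitem[Moran and Yan(2026)]{MY}
S. Moran and C. Yan.
Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\bibitem[Nachum et al.(2018)]{NSY}
I. Nachum, J. Shafer, and A. Yehudayoff.
A direct sum result for the information complexity of learning. In \emph{COLT}, 2018.

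\bibitem[Nachum and Yehudayoff(2019)]{NY}
I. Nachum and A. Yehudayoff.
Average-case information complexity of learning. In \emph{ALT}, 2019.

\bibitem[Pradeep et al.(2022)]{PNG}
A. Pradeep, I. Nachum, and M. Gastpar.
Finite Littlestone dimension implies finite information complexity. In \emph{ISIT}, 2022.

\bibitem[Sefidgaran et al.(2022)]{SGRS}
M. Sefidgaran, A. Gohari, G. Richard, and U. \c{S}im\c{s}ekli.
Rate-distortion theoretic generalization bounds for stochastic learning algorithms. In \emph{COLT}, 2022.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SB}
S. Shalev-Shwartz and S. Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem[Steinke and Zakynthinou(2020)]{SZ}
T. Steinke and L. Zakynthinou.
Reasoning about generalization via conditional mutual information. In \emph{COLT}, 2020.

\bibitem[Stemmer and Tsfadia(2026)]{ST}
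U. Stemmer and E. Tsfadia.
Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.

\end{thebibliography}
\end{document}
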